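# DIFFERENTIALLY PRIVATE GRAPHICAL LASSO WITH FEWER SAMPLES THAN VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately the graphical lasso can be solved under differential privacy, assuming only that each coordinate of the data is bounded. We first give an $(\epsilon,\delta)$-differentially private algorithm whose output is the exact solution for a nearby covariance matrix. For a fixed penalty and a fixed likelihood loss per variable, it needs $\tilde O(\sqrt d/\epsilon)$ samples in dimension $d$. It also adapts to the unknown sparsity of the solution. We then show that rarely inserted fake records make the same algorithm $\epsilon$-differentially private, at a factor of $\sqrt d$ in the sample size and almost no computational cost. Finally, we prove lower bounds on the excess objective value that match in both privacy models up to a factor $d^{o(1)}$, including the dependence on the penalty.

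***Index Terms***— differential privacy, graphical lasso, sparse inverse covariance estimation

## 1. INTRODUCTION

The graphical lasso [9] is a standard way to learn dependencies among $d$ variables from $n\ll d$ observations. In genetics and medicine, the observations describe individuals, so the fitted model must be released privately.

Wang, Huai and Xu [21] initiated the study of this task. They proposed perturbing either the solution or the empirical covariance, for records in the Euclidean unit ball. A record of $d$ standardized variables has norm about $\sqrt d$. On that scale, their best mechanism adds noise of order $d/(n\epsilon)$ to every covariance entry, which exceeds the entry itself when $n\ll d$. They asked whether the dependence on $d$ can be reduced, and whether pure and approximate privacy differ for this problem. We answer both questions on the standardized scale.

**Definition 1.** Let $x_1,\dots,x_n\in[-1,1]^d$ be arbitrary, let $S=\frac1n\sum_i x_ix_i^T$, and let $0<\rho\le1$. The graphical lasso solution $\Theta^*$ minimizes
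$$F_S(\Theta)=-\log\det\Theta+\langle S,\Theta\rangle+\rho\|\Theta\|_1 \tag{1}$$
over $\Theta\succ0$. The *excess* of $\Theta$ is $\mathcal E(\Theta)=F_S(\Theta)-F_S(\Theta^*)$. We call $\Theta$ an *$\eta$-solution* if it minimizes $F_{S+N}$ for some symmetric $N$ with $|N_{ij}|\le\eta$ and $N_{ij}\Theta_{ij}\ge0$ for all $i,j$.

Gaussian samples with bounded variances fit this definition, with high probability, after a logarithmic rescaling. The excess is at least twice the Kullback–Leibler divergence from the nonprivate fitted Gaussian to the released one.

Put $\bar n=n\epsilon$ under $(\epsilon,\delta)$-privacy with $\delta>0$, and $\bar n=n\epsilon/\sqrt d$ under $\epsilon$-privacy. Our main result is that the optimal worst-case excess in both models is
$$\mathcal R=\min\left\{d,\ \Big(\frac{d^2}{\rho^2\bar n}\Big)^{2/3},\ \frac{d^2}{\rho\bar n},\ \Big(\frac{d^2}{\rho\bar n}\Big)^2\right\}. \tag{2}$$
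Efficient algorithms attain (2) up to logarithmic factors (Theorem 4). Under mild restrictions on the parameters, no algorithm improves it by more than $d^{o(1)}$ (Theorem 5).

In particular, $n=\tilde O(\sqrt d/(\epsilon\rho^2\alpha^{3/2}))$ samples give excess $\alpha$ per variable under approximate privacy. This requires no Gaussianity, sparsity, incoherence or eigenvalue condition. Pure privacy costs a further factor of $\sqrt d$.

## 2. RELATED WORKS

The private precision matrix estimators of [21, 18] perturb a whole matrix. Pure private covariance release on the unit ball is now settled [4]. For bounded coordinates, however, data-independent additive noise must have size about $d/(n\epsilon)$ per entry [12]. Sample sizes of order $\sqrt d$ are known for pairwise marginals [5] and for sub-Gaussian distributions with a sparse *covariance* matrix [13, 22].

The exponent $2/3$ also appears for the private lasso [19]. That analysis, like that of private greedy coordinate descent [15], needs bounded gradients and curvature, and (1) has neither. Our first algorithm follows the select-and-measure pattern of [10]. The closest work is by Ferrando et al. [7], who apply this pattern to covariance entries with a Gaussian graphical reconstruction. Our contribution to it is a version that provably solves (1) at the optimal rate. We count its steps as in analyses of fully corrective greedy methods [17].

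Under pure privacy, geometric mechanisms [11, 16] handle queries fixed in advance. Purification by randomizing the output [14] has a cost that grows with the size of the output. The likelihood envelope of [8] purifies an adaptive transcript, but is information-theoretic. Our conversion runs in expected time polynomial in $d$.

The lower bound uses the fingerprinting method [2, 6] and a signed variant of DeVore's polynomial designs [3].

## 3. PRELIMINARIES

Throughout, $d\ge2$ and $0<\epsilon\le1$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|\cdot\|_2$ is the spectral norm. The notation $\tilde O$ hides powers of logarithms of $d,n,1/\rho,1/\beta$ and, if $\delta>0$, of $1/\delta$. Here $\beta$ is a failure probability. As in [21], convex programs are solved exactly.

**Definition 2.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr(\mathcal A(x)\in U)\le e^\epsilon\Pr(\mathcal A(x')\in U)+\delta$ for every event $U$ and all datasets $x,x'$ that differ in one record. The case $\delta=0$ is called $\epsilon$-differential privacy, or pure privacy.

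**Lemma 1** ([1]). Adding $\mathcal N(0,\sigma^2)$ to a statistic of sensitivity $a$ is $\frac{a^2}{2\sigma^2}$-zCDP (zero-concentrated differentially private). An $a$-differentially private algorithm is $\frac{a^2}2$-zCDP. These parameters add under adaptive composition, and $r$-zCDP implies $(r+2\sqrt{r\log(1/\delta)},\delta)$-differential privacy.

**Lemma 2** ([20]). Let $X_a$ be independent, centered, symmetric $d\times d$ matrices with $\|X_a\|_2\le K$ and $\|\sum_a\mathbb EX_a^2\|_2\le v$. Then $\Pr(\|\sum_aX_a\|_2\ge u)\le2d\exp(-u^2/(2v+2Ku/3))$.

For $\Theta_0,\Theta\succ0$, write
$$\Delta=\Theta-\Theta_0,\qquad X=\Theta_0^{-1/2}\Delta\Theta_0^{-1/2},\qquad D=\operatorname{tr}X-\log\det(I+X).$$
Split $X=X_1+X_2$ spectrally, where $X_2$ carries the eigenvalues greater than 1. Put $\Delta_a=\Theta_0^{1/2}X_a\Theta_0^{1/2}$. Then $\|X_1\|_2\le1$ and $\Delta_2\succeq0$.

**Lemma 3.**

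(a) $D\ge\frac14(\|X_1\|_F^2+\operatorname{tr}X_2)$. If $\|X\|_2\le\frac12$, then $D\le\|X\|_F^2$.

(b) For symmetric $S$, a matrix $\Theta_0$ minimizes $F_S$ if and only if $\Theta_0^{-1}-S=\rho Z$ for some $Z\in\partial\|\Theta_0\|_1$. In that case $F_S(\Theta)-F_S(\Theta_0)\ge D$, with equality if $\Theta$ and $\Theta_0$ have the same sign pattern.

(c) If $S\succeq0$, the minimizer exists and satisfies $\|\Theta^*\|_1\le d/\rho$.

*Proof.* The function $x-\log(1+x)$ is at least $x^2/4$ on $(-1,1]$, at least $x/4$ on $(1,\infty)$, and at most $x^2$ on $[-\frac12,\frac12]$. This gives (a). Part (b) is the first-order condition together with the identity $F_S(\Theta)-F_S(\Theta_0)=D+\rho(\|\Theta\|_1-\langle Z,\Theta\rangle)$. For (c), the sublevel sets are compact, and optimality under scaling gives $\langle S,\Theta^*\rangle+\rho\|\Theta^*\|_1=d$. □

## 4. SELECTIVE PERTURBATION METHOD

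Algorithm 1 measures only those covariance entries that the current model fits badly. It raises the penalty by the noise level, so the noise cannot reward large entries of $\Theta$.

---
**Algorithm 1** Selective Perturbation

**Input:** a symmetric matrix $S$, parameters $n,\rho,\beta$, and a budget $0<b\le1$.

Let $J=\lceil\log_2d\rceil+1$. For $t=d,2d,\dots,2^{J-1}d$, run the following *phase* from scratch.

1. Set $\sigma=\sqrt{3tJ}/(nb)$ and $\zeta=\sigma\log(24d^4/\beta)$. Let $E$ be the set of diagonal positions. Measure $\tilde S_{ii}=S_{ii}+\mathcal N(0,\sigma^2)$ for every $i$.
2. Repeat the following *step* $t$ times.
   - Let $\Theta$ minimize $-\log\det\Theta+\sum_{(i,j)\in E}\tilde S_{ij}\Theta_{ij}+(\rho+\zeta)\|\Theta\|_1$ over $\Theta\succ0$ supported on $E$ with $\|\Theta\|_1\le d/\rho$. Put $W=\Theta^{-1}$. If $E$ contains every position, **return** $\Theta$.
   - Select $(i,j)\notin E$ with $i<j$, and $z\in\{\pm1\}$, with probability proportional to $\exp(z(S_{ij}-W_{ij})/\sigma)$.
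   - Measure $\tilde S_{ij}=\tilde S_{ji}=S_{ij}+\mathcal N(0,\sigma^2)$. Put $g=|\tilde S_{ij}-W_{ij}|-\rho-\zeta$.
   - If $g\le\zeta$, **return** $\Theta$. Otherwise add $(i,j)$ and $(j,i)$ to $E$.
---

The last phase has $d^2\le t\le2d^2$. So the algorithm always returns, after solving $O(d^2)$ convex programs.

**Theorem 1** (Privacy guarantee). With $b=\epsilon/(10\sqrt{\log(e/\delta)})$, Algorithm 1 is $(\epsilon,\delta)$-differentially private.

*Proof.* A phase accesses $S$ at most $3t$ times, counting selections and measurements. Hence every execution satisfies
$$\sum_{\text{accesses}}(n\sigma)^{-2}\le b^2. \tag{3}$$
Each entry of $S$ has sensitivity $2/n$, so a selection is $4/(n\sigma)$-differentially private. By Lemma 1, each access is $8(n\sigma)^{-2}$-zCDP and the algorithm is $8b^2$-zCDP. Finally, $8b^2+2\sqrt{8b^2\log(1/\delta)}\le\epsilon$. □

To state the error, let $R=\|\Theta^*\|_1$ and $M=\max_i\sum_j|\Theta^*_{ij}|$. Let $T_s$ be the $\ell_1$ norm of $\Theta^*$ after its $s$ largest entries in magnitude are removed, so that $T_0=R$. The algorithm knows none of these quantities. Define
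$$m(\Theta)=\sum_{i,j}\min\{|\Theta^*_{ij}|,|\Theta_{ij}-\Theta^*_{ij}|\},\qquad \psi(\eta)=\min\Big\{4R^2\eta^2,\ \min_{s\ge0}\,(8M^2s\eta^2+2T_s\eta)\Big\}.$$

**Lemma 4.** Every $\eta$-solution $\Theta$ satisfies
$$\mathcal E(\Theta)\le\eta\,m(\Theta)\le\psi(\eta),\qquad \|\Theta-\Theta^*\|_F^2\le\|\Theta\|_2\|\Theta^*\|_2\,\psi(\eta).$$

*Proof.* Use the notation of Section 3 with $\Theta_0=\Theta^*$. Since $N_{ij}\Theta_{ij}\ge0$, the quantity $-N_{ij}\Delta_{ij}$ is at most both $\eta|\Theta^*_{ij}|$ and $\eta|\Delta_{ij}|$. As $\Theta$ minimizes $F_{S+N}$,
$$D\le\mathcal E(\Theta)\le-\langle N,\Delta\rangle\le\eta m. \tag{4}$$
We bound $m$ by $D$ in two ways.

First, $m\le2R\sqrt D$. If $D>\frac14$, this follows from $m\le R$. Otherwise Lemma 3(a) forces $X_2=0$. With $U=\operatorname{sign}(\Delta)$, Cauchy–Schwarz then gives
$$m\le\langle U,\Delta\rangle\le\sqrt{\operatorname{tr}(\Theta^*U\Theta^*U)}\,\|X\|_F\le2R\sqrt D.$$

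Second, $\Delta_2\succeq0$ implies $|(\Delta_2)_{ij}|\le\frac12((\Delta_2)_{ii}+(\Delta_2)_{jj})$. Using $\min\{a,|x+y|\}^2\le2x^2+2a|y|$ and $\|\Theta^*\|_2\le M$, we get
$$\sum_{i,j}\min\{|\Theta^*_{ij}|,|\Delta_{ij}|\}^2\le2\|\Delta_1\|_F^2+2M\operatorname{tr}\Delta_2\le8M^2D.$$
Cauchy–Schwarz on the $s$ largest entries of $\Theta^*$ gives $m\le\sqrt{8M^2sD}+T_s$.

Substituting $D\le\eta m$ into these two bounds yields $\eta m\le\psi(\eta)$. Finally, monotonicity of $\partial\|\cdot\|_1$ gives
$$\|(\Theta^*)^{-1/2}\Delta\Theta^{-1/2}\|_F^2=\langle(\Theta^*)^{-1}-\Theta^{-1},\Delta\rangle\le-\langle N,\Delta\rangle.$$
Together with (4), this proves the Frobenius bound. □

**Theorem 2.** For every dataset, with probability at least $1-\beta/2$, Algorithm 1 returns an $\eta$-solution with
$$\eta=\tilde O\left(\min\left\{\frac d{nb},\ \min_{s\ge0}\Big[\frac{\sqrt d+M\sqrt s}{nb}+\Big(\frac{T_s}{(nb)^2}\Big)^{1/3}\Big]\right\}\right). \tag{5}$$

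*Proof.* There are at most $12d^2$ accesses. Call a measurement bad if its error exceeds $\zeta$. Call a selection bad if its value of $|S_{ij}-W_{ij}|$ is more than $\zeta$ below the maximum outside $E$. Each access is bad with probability at most $d^2e^{-\zeta/\sigma}$. So with probability at least $1-\beta/2$ none is bad, which we now assume.

Fix a phase. Let $\xi=\tilde S-S$ on the positions measured during it, and let $\xi=0$ elsewhere. Put
$$\pi(\Theta)=\sum_{i,j}(\xi_{ij}\Theta_{ij}+\zeta|\Theta_{ij}|),\qquad\tilde F=F_S+\pi.$$
Each summand of $\pi$ is nonnegative, is $2\zeta$-Lipschitz, and vanishes at zero. As in Lemma 3(c), the minimizer of $\tilde F$ supported on $E$ exists and has $\ell_1$ norm at most $d/\rho$. The norm constraint in the algorithm can therefore be ignored.

*Each iterate is an approximate solution.* Where $\Theta_{ij}\neq0$, set
$$N_{ij}=W_{ij}-S_{ij}-\rho\operatorname{sign}\Theta_{ij}=\xi_{ij}+\zeta\operatorname{sign}\Theta_{ij}.$$
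The second equality is the first-order condition on $E$. Elsewhere, let $N_{ij}$ be $W_{ij}-S_{ij}$ soft-thresholded at $\rho$. Then $\Theta$ minimizes $F_{S+N}$ by Lemma 3(b), and $N_{ij}\Theta_{ij}\ge0$. We have $|N_{ij}|\le2\zeta$ on $E$, and $|N_{ij}|\le(g+3\zeta)_+$ outside $E$. Thus $\Theta$ is a $4\max\{g,\zeta\}$-solution, and a returned matrix is a $4\zeta$-solution.

It remains to bound the length of the phase. If $\zeta\ge1$, the first step returns, because $W$ is diagonal and so $g\le1$. Assume $\zeta<1$.

*Each step that continues decreases $\tilde F$ by at least $g^2/64$.* The diagonal conditions give $\|W\|_\infty\le1+\rho+2\zeta\le4$, and hence $g\le4$. For the selected pair, consider
$$\Theta+u\operatorname{sign}(W_{ij}-\tilde S_{ij})(e_ie_j^T+e_je_i^T),\qquad u=g/64.$$
Relative to the base point $\Theta$, this matrix has $\|X\|_F\le2u\|W\|_\infty\le8u\le\frac12$. By Lemma 3(a), it changes $\tilde F$ by at most $-2ug+64u^2=-g^2/64$. The next iterate is at least as good.

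*An iterate with $\|N\|_\infty\le\eta$, where $\eta\ge2\zeta$, satisfies*
$$|\tilde F(\Theta)-\tilde F(\Theta^*)|\le\psi(\eta). \tag{6}$$
Indeed, $\pi(\Theta)=\langle N,\Theta\rangle$, so $\tilde F(\Theta)-\tilde F(\Theta^*)\le\langle N,\Theta^*\rangle-\pi(\Theta^*)$. Positions with $\Theta_{ij}\Theta^*_{ij}>0$ contribute zero to the right side. Every other position has $|\Theta^*_{ij}|\le|\Theta_{ij}-\Theta^*_{ij}|$ and contributes at most $\eta|\Theta^*_{ij}|$. The total is at most $\eta m(\Theta)$. In the other direction,
$$\tilde F(\Theta^*)-\tilde F(\Theta)\le\pi(\Theta^*)-\pi(\Theta)\le2\zeta m(\Theta).$$
Lemma 4 now gives (6).

*Counting the steps.* Let $a\ge\zeta$. A step with $a<g\le2a$ starts from an iterate with $\|N\|_\infty\le8a$, and decreases $\tilde F$ by at least $a^2/64$. By (6), there are at most $1+128\psi(8a)/a^2$ such steps. Sum over $a=\zeta,2\zeta,\dots$ below 4, and use $\zeta\ge\sqrt t/(nb)\ge1/n$. For every $s$, the number of steps that continue is
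$$O\big((1+M^2s)\log(8n)+T_s\,nb/\sqrt t\big).$$
A phase returns as soon as this number is less than $t$. So the algorithm returns in a phase with
$$t=\tilde O\big(d+M^2s+(T_s\,nb)^{2/3}\big)\quad\text{and}\quad t\le2d^2.$$
Since $\eta=4\zeta=\tilde O(\sqrt t/(nb))$, this proves (5). □

**Remark 1.** Suppose that $\Theta^*$ has $s$ nonzero entries. Then $s\ge d$ and $M\ge\frac12$, so the budget of Theorem 1 gives $\eta=\tilde O(M\sqrt s/(n\epsilon))$. Up to $M$ and logarithms, this is the noise that the Gaussian mechanism would add if the graph were public. By Lemma 4, the output $\hat\Theta$ satisfies
$$\|\hat\Theta-\Theta^*\|_F=\tilde O\Big(\frac{M^2s\,\max\{\|\Theta^*\|_2,\|\hat\Theta\|_2\}}{n\epsilon}\Big).$$
On the same scale, Theorem 6 of [21] gives $\tilde O(d^2\max\{\|\Theta^*\|_2^2,\|\hat\Theta\|_2^2\}/(n\epsilon))$. We do not claim that our dependence on $M$ is optimal.

## 5. FAKE RECORD METHOD

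Under pure privacy, basic composition over $t$ accesses requires noise of order $t/(n\epsilon)$. To reach (2), we need $\sqrt{td}/(n\epsilon)$. We obtain this by occasionally moving the input in a random direction. If the likelihood of a transcript is steep in some direction, a move in that direction explains the transcript much better. That explanation then dominates the mixture and limits its slope.

**Lemma 5.** Let $(B_\omega)$ be a finite family of vectors in a Euclidean space, and let $p$ be a function on that space. Suppose that $p$ is positive, smooth and bounded, has bounded gradient, and satisfies
$$\frac{\partial^2}{\partial u^2}\log p(S+uB_\omega)\ge-b^2\quad\text{for all }S,u,\omega.$$
Let $w_\omega$ be independent. Each is zero with probability $1-\gamma$, and otherwise has density $\frac b2e^{-b|u|}$. Then $\bar p(S)=\mathbb E\,p(S+\sum_\omega w_\omega B_\omega)$ satisfies
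$$|\langle\nabla\log\bar p(S),B_\omega\rangle|\le b\big(1+\sqrt{2\log(4/\gamma)}\big)\quad\text{for all }S,\omega.$$

*Proof.* Rescale so that $b=1$, and put $\kappa=\sqrt{2\log(4/\gamma)}\ge1$. Fix $\omega$ and condition on the other weights. Let $f(u)$ be the value of $p$ when $w_\omega=u$. Let $h$ be the convolution of $f$ with $\frac12e^{-|u|}$. Then $|h'|\le h$. It suffices to prove, at $u=0$, that
$$(1-\gamma)|f'|+\gamma|h'|\le(1+\kappa)\big((1-\gamma)f+\gamma h\big), \tag{7}$$
because averaging (7) over the other weights gives the claim.

Let $a=|f'(0)|/f(0)$. If $a\le1+\kappa$, then (7) is immediate. Otherwise put $z=a-1>\kappa$. Integrating on the side where $f$ initially increases,
$$h(0)\ge\frac{f(0)}2\int_0^\infty e^{zu-u^2/2}\,du\ge\frac{f(0)}2e^{z^2/2}.$$
The function $ze^{-z^2/2}$ decreases for $z\ge1$, and $a\le2z$. Therefore
$$|f'(0)|\le4ze^{-z^2/2}h(0)\le\kappa\gamma h(0),$$
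which gives (7). □

---
**Algorithm 2** Selective Perturbation with Fake Records

**Input:** the dataset and parameters $\rho,\epsilon,\beta$.

1. Set $\gamma=4^{-d}\beta/2$ and $b=\epsilon/(10\sqrt{d+\log(1/\beta)})$.
2. For $\omega=(v,v')\in\{\pm1\}^d\times\{\pm1\}^d$, let $B_\omega=(vv'^T+v'v^T)/(2n)$. Draw weights $w_\omega$ as in Lemma 5.
3. **Return** the output of Algorithm 1 on $S+\sum_\omega w_\omega B_\omega$ with budget $b$.
---

Step 2 needs no enumeration. One draws the number of nonzero weights, which is binomial with mean $\beta/2$, and then draws that many distinct uniform indices.

**Theorem 3.** Algorithm 2 is $\epsilon$-differentially private. With probability at least $1-\beta$, it returns an $\eta$-solution satisfying (5).

*Proof.* Fix a possible transcript of selections and measurements of Algorithm 1. It determines all the iterates and stopping decisions. Its density $p(S)$, as a function of the input, is a product of Gaussian densities and softmax probabilities with scores affine in $S$. Thus $p$ is positive, smooth and bounded, with bounded gradient.

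We have $\|B_\omega\|_\infty\le1/n$. Along $B_\omega$, the logarithm of a Gaussian factor has second derivative $-(B_\omega)_{ij}^2/\sigma^2$. For a selection factor, the second derivative is $-\operatorname{Var}(z(B_\omega)_{ij})/\sigma^2$, with the variance taken under the selection distribution. Both are at least $-(n\sigma)^{-2}$. By (3), Lemma 5 applies.

For $x\in[-1,1]^d$, take independent random sign vectors $v,v'$ with mean $x$. Then $xx^T/n=\mathbb EB_{(v,v')}$. So the difference of two neighboring covariance matrices lies in $2\operatorname{conv}\{\pm B_\omega\}$. Integrating the gradient bound along the segment between them shows that the transcript's log-likelihood ratio is at most
$$2b\big(1+\sqrt{2\log(8\cdot4^d/\beta)}\big)\le\epsilon.$$

With probability at least $1-\beta/2$, all weights vanish. The error bound then follows from Theorem 2. □

**Remark 2.** Wishart noise can also be viewed as a sum of fake records, but all its weights are positive. The event $\{\tilde S\not\succeq S\}$ then has probability zero on input $S$. It has positive probability once a nonzero record is replaced by zero. This known obstruction means that the Wishart covariance release used for pure privacy in [21] is not $\epsilon$-differentially private. The weights in Algorithm 2 take both signs.

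**Theorem 4.** In each privacy model, there is an algorithm that solves $O(d^2)$ convex programs and has $\mathbb E\,\mathcal E(\hat\Theta)=\tilde O(\mathcal R)$ on every dataset.

*Proof.* We have $F_S(I)\le2d$ and $F_S(\Theta^*)\ge d+d\log\rho$. So the identity has excess at most $d\log(e/\rho)\le d/\rho$. This handles the case $\mathcal R=d$, which includes $\bar n\le\sqrt d$.

Otherwise, run Algorithm 1 or 2 with $\beta=(\rho/(dn))^{10}$. In both cases $1/(nb)=\tilde O(1/\bar n)$. Taking $s=0$ in (5) and using $R\le d/\rho$ gives
$$\eta=\tilde O\big(\min\{(d/(\rho\bar n^2))^{1/3},\ d/\bar n\}\big). \tag{8}$$
By Lemma 4, the excess is at most $\min\{2\eta d/\rho,\ 4\eta^2d^2/\rho^2\}=\tilde O(\mathcal R)$.

To control the failure event, replace the output by $I$ unless $\hat\Theta\succeq I/(4d)$. In a successful run this can happen only if $\zeta\ge1$, and then $I$ satisfies the same bound. The excess is now always $O(d\log d+d/\rho)$, so failures contribute $O(\mathcal R)$. □

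**Corollary 1.** Let $d^{1/4}/\sqrt{\bar n}\le\rho\le1$. With probability at least $1-\beta$, Algorithms 1 and 2 satisfy $\|\hat\Theta^{-1}-S\|_\infty=\tilde O(\rho)$. On the same event, for any $\Sigma$ with $\|S-\Sigma\|_\infty\le\rho$, the loss $\mathcal L(\Theta)=\langle\Sigma,\Theta\rangle-\log\det\Theta$ satisfies
$$\mathcal L(\hat\Theta)\le\inf_{\Theta\succ0}\big\{\mathcal L(\Theta)+\tilde O(\rho)\|\Theta\|_1\big\}.$$

*Proof.* By (8), $\eta=\tilde O(\rho)$. Lemma 3(b) gives $\|\hat\Theta^{-1}-S\|_\infty\le\rho+\eta$. For every $\Theta$,
$$\mathcal L(\hat\Theta)\le F_S(\hat\Theta)\le F_{S+N}(\hat\Theta)\le F_{S+N}(\Theta)\le\mathcal L(\Theta)+(2\rho+\eta)\|\Theta\|_1.\qquad\square$$

For independent records from any distribution on the cube with second moment $\Sigma$, Hoeffding's inequality gives $\|S-\Sigma\|_\infty=\tilde O(n^{-1/2})$. Corollary 1 is therefore a learning guarantee that does not require a correctly specified model.

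## 6. LOWER BOUNDS

**Theorem 5.** Fix $c\ge2$. Suppose that
$$n\le d^c,\qquad(\log d)^5/n\le\rho\le(\log d)^{-2},\qquad0\le\delta\le\epsilon^2/d.$$
As $d\to\infty$, every $(\epsilon,\delta)$-differentially private algorithm has $\mathbb E\,\mathcal E(\hat\Theta)\ge d^{-o(1)}\mathcal R$ on some dataset. If also $\rho\ge(\log d)^{-c}$, the factor $d^{-o(1)}$ improves to $(\log d)^{-O(1)}$.

The difficulty is the dependence on $\rho$. We need a solution whose $\ell_1$ norm is nearly $d/\rho$ and is spread over many edges. Its subgradient must also have a small top eigenvalue, so that the associated covariance matrix is positive semidefinite. The next lemma supplies the sign pattern.

**Lemma 6.** Let $q$ and $k\ge2q^2$ be powers of two. If $q=1$, put $p=\frac12$. Otherwise put $\ell=\lceil\log_qk\rceil-2$, assume $\ell\le q$, and put $p=(2\ell)^{-\ell}$. There is a symmetric $k\times k$ matrix $Z$ with zero diagonal such that:

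- $\|Z\|_\infty\le1$ and $Z\preceq qI$;
- at least $pk^2$ entries of $Z$ equal $\pm1$;
- the matrix $Y$ that keeps only the $\pm1$ entries of $Z$ has $\|Y\|_2\le k/q$.

*Proof.* For $q=1$, take $Z=I-\mathbf 1\mathbf 1^T$. For $q\ge2$, choose an additive subgroup $V\subseteq\mathbb F_q$ of size $k/q^{\ell+1}\in[2,q]$. Let $\mathcal F$ be the group of polynomials of degree at most $\ell$ whose coefficient of $x^\ell$ lies in $V$. Then $|\mathcal F|=k/q$. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$; its values are $\pm1$.

For each $(f,a)\in\mathcal F\times\mathbb F_q$, form the vector $(\chi(ax)\mathbf 1\{f(x)=z\})_{x,z\in\mathbb F_q}$. Let $\Gamma$ be the Gram matrix of these vectors. For two indices with difference $(f,a)$, its entry is $\sum_{x:f(x)=0}\chi(ax)$.Set $Z=(qI-\Gamma)/\ell$. The first property follows because a nonzero $f$ has at most $\ell$ roots, while $\sum_x\chi(ax)=0$ for $a\ne0$.

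An entry equals $\pm1$ exactly when $f\neq0$ has $\ell$ distinct roots and $\chi(a\,\cdot)$ is constant on them. The number of nonzero polynomials in $\mathcal F$ with $\ell$ distinct roots is
$$r=(|V|-1)\binom q\ell\ge\tfrac12|\mathcal F|\ell^{-\ell}.$$
For each, at least a fraction $2^{1-\ell}$ of the values of $a$ qualify. This gives the second property.

For such an $f$, the entry of $Y$ is $-2^{1-\ell}\sum_U\chi(a\sum_{x\in U}x)$, where $U$ ranges over the subsets of the roots of odd size. Translating the roots by $x_0$ shifts each sum $\sum_{x\in U}x$ by $x_0$. So each element of $\mathbb F_q$ occurs as this sum for exactly $r2^{\ell-1}/q$ pairs $(f,U)$.

The eigenvalues of $Y$ are its Fourier coefficients on $\mathcal F\times\mathbb F_q$. Summing over $a$ first bounds each in absolute value by $q\cdot2^{1-\ell}\cdot r2^{\ell-1}/q=r\le k/q$. □

**Lemma 7.** Let $\mu$ be uniform on $[-1,1]^d$. Given $\mu$, let $v_1,\dots,v_{n_0}$ be sign vectors with mean $\mu$, with all coordinates independent. Let $A$ be a bounded, strictly lower triangular matrix computed from these records with $(\epsilon,\delta)$-differential privacy. Then
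$$|\mathbb E\langle\mu,A\mu\rangle|\le\kappa\,(\mathbb E\|A\mu\|^2)^{1/2}.$$
One may take $\kappa=3\epsilon n_0$ if $\delta\le\epsilon^2/d$, and $\kappa=\sqrt{2\epsilon n_0}$ if $\delta=0$.

*Proof.* Write $f=A\mu$ and $h^2=\mathbb E\|f\|^2$. The coordinate $f_i$ is a function of $A$ and $\mu_{<i}$.

If $\delta=0$, group privacy bounds the mutual information $I(\mu;A)$ by $\epsilon n_0$. The chain rule and Pinsker's inequality give
$$\sum_i\mathbb E\big(\mathbb E[\mu_i\mid A,\mu_{<i}]\big)^2\le2\epsilon n_0.$$
Cauchy–Schwarz proves this case.

For the other case, differentiating the law of the records gives
$$(1-\mu_i^2)\,\partial_{\mu_i}\mathbb E[f_i\mid\mu]=\mathbb E\Big[f_i\sum_r(v_{ri}-\mu_i)\,\Big|\,\mu\Big].$$
Integration by parts yields $2\mathbb E\langle\mu,f\rangle=\sum_r\mathbb E\langle f,v_r-\mu\rangle$.

Fix $r$ and put $T=\langle f,v_r-\mu\rangle$. Define $T'$ in the same way, but compute $A$ with a fresh copy of $v_r$. Then $\mathbb ET'=0$, $\mathbb ET'^2\le h^2$ and $\mathbb ET^2\le4dh^2$. Their laws $P,P'$ satisfy
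$$|P-P'|\le(e^\epsilon-1)P'+(P-e^\epsilon P')_++(P'-e^\epsilon P)_+.$$
By privacy, the last two measures have mass at most $\delta$. They are dominated by $P$ and $P'$, respectively. Cauchy–Schwarz gives $|\mathbb ET|\le2\epsilon h+\sqrt\delta(2\sqrt d+1)h\le5\epsilon h$. Summing over $r$ finishes the proof. □

*Proof of Theorem 5.* We may assume that $d$ is a power of two. Otherwise, pad with zero coordinates and keep the relevant principal block of the output. By Fischer's determinant inequality, the excess of that block is at most the excess of the output.

Let $L=C\log d$, where $C$ is large in terms of $c$. All asymptotics below are uniform in the parameters.

**Step 1: parameters.** Put $y_0=\rho\bar n/\sqrt d$ and $y=\max\{y_0,512\}$. Then
$$\mathcal R=\min\{d,\ d(\rho y_0)^{-2/3},\ d^{3/2}/y_0,\ d^3/y_0^2\}.$$
If $y\ge d^{3/2}$, take $q=1$ and $k=d$. Otherwise, let $q$ be the largest power of two not exceeding
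$$\min\{1/(12L\rho),\ d^{3/4}y^{-1/2},\ y/512\}.$$
Reset $q$ to 1 if $q<2^{\sqrt{\log_2d}}$. Then let $k$ be the largest power of two not exceeding $(yq^2)^{2/3}$. In all cases,
$$32q^2\le k\le d,\qquad k^{3/2}\le yq^2,\qquad12L\rho q\le1. \tag{9}$$
When $q>1$, we have $\ell\le\sqrt{\log_2d}\le q$. So Lemma 6 applies with $p=d^{-o(1)}$. Moreover,
$$d\,(k/(qy))^2\ge d^{-o(1)}\mathcal R. \tag{10}$$
Indeed, the left side is $d^3/y^2$ in the first case, and of order $d(q/y)^{2/3}$ in the second. The three candidates for $q$ give the second, third and first terms of $\mathcal R$, respectively, up to a factor $O(L^{2/3})$. Resetting $q$ loses only $d^{o(1)}$. If $\rho\ge(\log d)^{-c}$, then finally $q=1$ and $p=\frac12$, and the loss in (10) is polylogarithmic.

Set
$$\lambda=\frac1{12\rho q},\qquad n_0=\Big\lfloor\frac{pn\rho}{L^2y}\Big\rfloor,\qquad w=\frac{kn_0}n,\qquad\Xi=\lambda^2w^2pd.$$
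If $y>512$, then $n\rho/y\ge\sqrt d$. If $y=512$, then $p=\frac12$ and $n\rho\ge(\log d)^5$. In either case $pn_0/L^2\to\infty$. By (9),
$$\lambda\ge L,\qquad\lambda wL\sqrt k\le q,\qquad\lambda wL\le1,\qquad\Xi\ge\frac{p^3}{576L^4}\,d\Big(\frac k{qy}\Big)^2. \tag{11}$$
It suffices to prove that the expected excess is $\Omega(\Xi)$ on a random dataset.

**Step 2: the dataset.** Repeat $Z$ and $Y$ along $d/k$ diagonal blocks. Put
$$\Theta_0=\lambda\Big(I+\frac q{2k}Y\Big),\qquad S_0=\Theta_0^{-1}-\rho(I+Z).$$
The spectrum of $\Theta_0$ lies in $[\lambda/2,3\lambda/2]$, and $\rho(I+Z)\preceq I/(6\lambda)$. Hence $S_0\succeq I/(2\lambda)\succeq wI$, and $(S_0)_{ii}\le2/\lambda$.

We first fix $n_1=n-kn_0\ge n/2$ background records. For each block, independently draw a uniformly random $n_1\times k$ matrix with orthonormal columns. Multiply it on the right by the corresponding block of $\sqrt n(S_0-wI)^{1/2}$. Place the resulting matrices side by side, and take the rows as records. Their contribution to $S$ is exactly $S_0-wI$ within the blocks.

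Each column has uniformly random direction and squared length at most $2n/\lambda$. By spherical concentration and a union bound, some outcome has both of the following properties, and we fix it.

- All records lie in $[-1,1]^d$. This uses $\lambda\ge L$.
- All contributions to $S$ between blocks are at most $L/(\lambda\sqrt n)\le\rho/2$ in magnitude. The last inequality uses $n\ge kn_0\ge576L^2q^2$.

The remaining records form $k$ independent groups of size $n_0$, generated as in Lemma 7 with means $\mu_1,\dots,\mu_k$. They contribute $wI+H$ to $S$, where $H$ has zero diagonal. Let $H_0$ be the block diagonal part of $H$. Then $H_0\succeq-wI$, and
$$S=S_0+H_0+K,$$
where $K$ is supported between blocks. Also put $G=\sum_a(\mu_a\mu_a^T)\circ|Y|$, with entrywise product and absolute value.

With probability at least $1-(dn)^{-10}$, the following event $\mathcal G$ holds:
$$\|H\|_\infty\le Lw/\sqrt k,\qquad\|G\|_\infty\le L\sqrt k,\qquad\|G\|_2\le Lk,$$
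and every diagonal block of $\sum_a\mu_a\mu_a^T$ has spectral norm at most $Lk$.

The entrywise bounds follow from Hoeffding's inequality across groups. For the spectral bounds, let $B$ be any symmetric zero-one matrix with zero diagonal and at most $k$ ones per row. The centered matrices $X_a=(\mu_a\mu_a^T)\circ B$ satisfy $\|X_a\|_2\le k$ and $\mathbb EX_a^2\preceq kI$, so Lemma 2 applies. The diagonal of $\sum_a\mu_a\mu_a^T$ adds at most $k$.

**Step 3: a pointwise bound.** Work on $\mathcal G$. By (9) and (11), $\|H\|_\infty\le q/(\lambda k)\le\rho/2$, so $\|K\|_\infty\le\rho$. Thus $I+Z-K/\rho\in\partial\|\Theta_0\|_1$, and $\Theta_0$ minimizes $F_{S_0+K}$.

Decompose $\hat\Theta-\Theta_0=\Delta_1+\Delta_2$ as in Section 3. This decomposition depends only on the private output. Lemma 3 and $H_0\succeq-wI$ give
$$F_S(\hat\Theta)-F_S(\Theta_0)\ge\frac{\|\Delta_1\|_F^2}{9\lambda^2}+\langle H_0,\Delta_1\rangle+\Big(\frac1{6\lambda}-w\Big)\operatorname{tr}\Delta_2.$$
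The last term is nonnegative by (11).

Now let $\tau=\lambda^2w/(8k)$ and $\Theta_1=\Theta_0-\tau G$. By (11), $\tau\|G\|_\infty\le\lambda q/(8k)$, so $\Theta_1$ has the same sign pattern as $\Theta_0$. Also $2\tau\|G\|_2/\lambda\le\frac14$. Lemma 3 therefore gives
$$F_S(\Theta_1)-F_S(\Theta_0)\le4\tau^2\|G\|_F^2/\lambda^2-\tau\langle H,G\rangle.$$
Since $F_S(\Theta^*)\le F_S(\Theta_1)$, on $\mathcal G$ we have
$$\mathcal E(\hat\Theta)\ge\Big[\frac{\|\Delta_1\|_F^2}{9\lambda^2}+\langle H_0,\Delta_1\rangle\Big]+\Big[\tau\langle H,G\rangle-\frac{4\tau^2}{\lambda^2}\|G\|_F^2\Big]. \tag{12}$$

The right side is always $O(d^2)$ in magnitude. This follows from $\|\Delta_1\|_F\le\frac32\lambda\sqrt d$, $\|H\|_\infty\le w\le1/\lambda$ and $\|G\|_\infty\le k$. The excess is nonnegative, and $\Xi\ge n^{-2}$. We may therefore take unconditional expectations in (12) at a cost of $o(\Xi)$.

**Step 4: expectations.** On the support of $Y$, the conditional mean of $H$ given the $\mu_a$ is $(w/k)G$, and $\mathbb EG_{ij}^2=k/9$. This support has at least $pdk$ entries. So the second bracket in (12) has expectation
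$$\frac{\lambda^2w^2}{16k^2}\,\mathbb E\|G\|_F^2\ge\frac\Xi{144}.$$

For the first bracket, let $h^2=\mathbb E\|\Delta_1\|_F^2$. Let $A$ be the strictly lower triangular part of $\Delta_1$ within the blocks. Put $\bar H_0=\mathbb E[H_0\mid\mu_1,\dots,\mu_k]$. Then
$$\mathbb E\|H_0-\bar H_0\|_F^2\le\frac{dw^2}{n_0},\qquad\langle\bar H_0,\Delta_1\rangle=\frac{2w}k\sum_a\langle\mu_a,A\mu_a\rangle.$$
The sum $\sum_a\|A\mu_a\|^2$ is at most $Lk\|A\|_F^2$ on $\mathcal G$, and is always $O(k^2\lambda^2d)$. Its expectation is therefore at most $Lk(h+\sqrt\Xi)^2$.

Apply Lemma 7 to each group, treating the other groups as internal randomness. Our choice of $n_0$ gives $\epsilon n_0\le p\sqrt d/L^2$ when $\delta>0$, and $\epsilon n_0\le pd/L^2$ when $\delta=0$. In both cases $\kappa\le3\sqrt{pd}/L$. By Cauchy–Schwarz,
$$|\mathbb E\langle H_0,\Delta_1\rangle|\le w\big(\sqrt{d/n_0}+2\kappa\sqrt L\big)(h+\sqrt\Xi)=o\big(\sqrt\Xi/\lambda\big)(h+\sqrt\Xi).$$
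Adding $h^2/(9\lambda^2)$ and minimizing over $h$ shows that the first bracket has expectation at least $-o(\Xi)$.

Hence $\mathbb E\,\mathcal E(\hat\Theta)\ge(1/144-o(1))\,\Xi$. Some dataset attains at least this average, and (10) and (11) complete the proof. □

**Remark 3.** For general $\rho$, the proof loses a factor $\exp(O(\sqrt{\log d}\,\log\log d))$, which comes from Lemma 6 and the resetting of $q$. We do not know whether this factor can be reduced to a power of $\log d$ for every penalty.
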